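\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\pc}{p_{\rm c}}
\newcommand{\di}{\mathrm{d}}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{The emptiest full mailbox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formentin and Swart showed that in the email model of Gabrielli and
Caldarelli, the backlog at distance $\eps$ from the critical priority has order
$1/\eps$ and a Brownian limiting shape. They asked how universal this is. We
study mailboxes in which answers provoke new messages according to a graph of
bounded degree, that is, invasion percolation. We assume two standard
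conditions, which hold for bond invasion on every transitive graph with
$\pc<1$. For every time-averaged steady state and every $p<\pc$, we prove that
the expected number of waiting messages with label at most $p$ is at least
\[
\frac{p}{\pc}+\frac{(1-\pc)p^2}{2\pc(\pc-p)}.
\]
Regular trees attain this bound. No other transitive graph does, even
asymptotically as $p\uparrow\pc$. We also prove a sharp bound on the Laplace
transform of avalanche lengths. It implies that their tail is $O(k^{-1/2})$,
uniformly in $p$, and that the backlog has order at least $1/\eps$ in
probability. An inhomogeneous tree shows that our two conditions imply no
polynomial upper bound.
\end{abstract}

\noindent\emph{Keywords:} self-organized criticality, Gabrielli and Caldarelli
queueing model, invasion percolation, avalanches.

\section{Introduction}

\subsection{Description of the model}

In the queueing model of Gabrielli and Caldarelli \cite{GC09}, messages with
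independent priorities arrive faster than they can be answered, and the most
urgent one is always answered first. Formentin and Swart \cite{FS16} found the
shape of the backlog near the critical priority and conjectured that it is
shared by other models with a similar rule. Their proof uses that the incoming
mail does not depend on which messages were answered, so that the backlog is a
reflected random walk. We drop this property and ask how much of their result
survives.

Let $\Gamma$ be a countable set of potential messages. Each $v\in\Gamma$ has a
set $\partial v\subset\Gamma$ of at most $\Delta$ \emph{follow-ups}. A
\emph{path} is a sequence of messages, each a follow-up of the previous one.
The messages carry i.i.d.\ uniform \emph{labels} $U_v\in[0,1]$, and a low label
means a high priority. Initially the mailbox holds a finite set $A_0$ from
which infinitely many messages can be reached by paths. Let $A_t$ denote the
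set of messages that have arrived by time $t$. Step $t=1,2,\ldots$ goes as
follows.
\begin{enumerate}
\item The unanswered message $v_t\in A_{t-1}$ with the lowest label is
answered. We call its label $x_t$.
\item Its follow-ups arrive, unless they did so before:
$A_t:=A_{t-1}\cup\partial v_t$.
\end{enumerate}
Let $Y(t)$ be the set of labels of the unanswered messages in $A_t$, and set
\[
N^p(t):=\big|Y(t)\cap[0,p]\big|.
\]

This process is invasion percolation \cite{WW83}. The main example is
\emph{bond invasion} on a graph $G$. Here the messages are the edges, two edges
are follow-ups of each other if they share a vertex, and $A_0$ consists of the
edges at one vertex. On the $(b+1)$-regular tree, each answer brings exactly
$b$ new messages, and we recover the discrete-time model of \cite{GC09}. On
$\Z^d$, the number of new messages depends on the whole past.

Call $v$ \emph{$p$-open} if $U_v\leq p$ and \emph{$p$-closed} otherwise. Let
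$C_p(v)$ be the set of messages that can be reached from $v$ by a path whose
members, except perhaps $v$, are $p$-open. \emph{We assume throughout} that
for some constant $\pc\in(0,1)$:
\begin{itemize}
\item[(A1)] $\limsup_{t\to\infty}x_t\leq\pc$ a.s.
\item[(A2)] For each $p<\pc$, $\sup_v\P[|C_p(v)|\geq k]$ decays exponentially
in $k$.
\end{itemize}
By a \emph{transitive graph} we mean an infinite, connected, locally finite,
simple, vertex-transitive graph. If its bond percolation threshold $\pc$ is
less than one, then bond invasion satisfies (A1) by \cite{HPS99} and (A2) by
\cite{AV08}. This covers $\Z^d$ for all $d\geq2$.

\subsection{The critical point}

Let $\tau_n$ be uniform on $\{1,\ldots,n\}$ and independent of the labels.

\begin{proposition}[Steady states]\label{P:steady}
The point processes $Y(\tau_n)\cap[0,\pc)$ on $[0,\pc)$ are tight. Let
$Y(\infty)$ be their limit in law along a subsequence, and let $N^p(\infty)$
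count its points in $[0,p]$. Along this subsequence, the variables
$N^p(\tau_n)$ with $p<\pc$ converge to $N^p(\infty)$ in finite-dimensional
distributions, and their means converge. Moreover,
$\P[N^p(\infty)=0]=1-p/\pc$.
\end{proposition}

We call any such $Y(\infty)$ a \emph{steady state}. Our results hold for all
steady states, and we do not prove that there is only one.

For $0<p<\pc$, call $t$ a \emph{$p$-break} if $x_t>p$. A \emph{$p$-avalanche}
consists of a $p$-break and all later steps before the next one. We define the
length $T^p_n$ of a typical $p$-avalanche by letting $\P[T^p_n=k]$ be
proportional to the expected number of $p$-avalanches of length $k$ that start
in $[1,n]$. We will see that $\E[T^p_n]\to\pc/(\pc-p)$, whatever the graph.

\subsection{The backlog near the critical point}

Our main result says that the regular tree is the extreme case, at every level
$p<\pc$.

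\begin{theorem}[Sharp lower bound]\label{T:mean}
Assume (A1) and (A2), and set
\[
\nu_*(p):=\frac{p}{\pc}+\frac{(1-\pc)p^2}{2\pc(\pc-p)}.
\]
Then every steady state satisfies
\begin{equation}\label{mean}
\E[N^p(\infty)]\geq\nu_*(p)\qquad(0\leq p<\pc),
\end{equation}
and the difference of the two sides is nondecreasing in $p$. Equality holds
for bond invasion on the $(b+1)$-regular tree, where $b\geq2$ and $\pc=1/b$.
\end{theorem}

The tree is also extreme for the law of the avalanches.

\begin{theorem}[Avalanche lengths]\label{T:aval}
Assume (A1) and (A2). For $0<p<\pc$ and $h>0$, let $\phi$ be the unique
solution in $(0,1)$ of $\phi=e^{-h}(1-p+p\phi)^{1/\pc}$. Then
\begin{equation}\label{aval}
\liminf_{n\to\infty}\E\big[e^{-hT^p_n}\big]\geq\phi,
\end{equation}
with equality on regular trees. Moreover,
\begin{equation}\label{tail}
\limsup_{n\to\infty}\P[T^p_n\geq k]\leq\frac{3}{\sqrt{(1-\pc)k}}
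\qquad(0<p<\pc,\ k\geq1).
\end{equation}
\end{theorem}

To compare with \cite{FS16}, let $B$ be standard Brownian motion and set
\[
H^\eps_s:=\eps N^{\pc-\eps s}(\infty),\qquad
H_s:=\sup_{t\geq0}(B_t-st),\qquad c_*:=\pc(1-\pc).
\]
On a regular tree, $N^p(t)$ is a reflected random walk, and the Brownian shape
that matches its drift and variance is $c_*H$. Since $\E[H_s]=1/(2s)$,
Theorem~\ref{T:mean} gives
$\liminf_{\eps\downarrow0}\E[H^\eps_s]\geq\E[c_*H_s]$ in general. The next
theorem shows that this is not due to rare events.

\begin{theorem}[Comparison with the Brownian shape]\label{T:shape}
Assume (A1) and (A2). For every steady state, $0<r<s$ and $\lambda>0$,
\begin{equation}\label{shape}
\limsup_{\eps\downarrow0}
\E\Big[\exp\Big(-\lambda\,\frac{H^\eps_r-H^\eps_s}{s-r}\Big)\Big]
\leq\frac{2s}{s+\sqrt{s^2+2c_*\lambda}}.
\end{equation}
In particular,
\begin{equation}\label{small}
\limsup_{p\uparrow\pc}\P\big[(\pc-p)N^p(\infty)\leq z\big]\leq8\sqrt{z/c_*}
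\qquad(z>0).
\end{equation}
\end{theorem}

The right-hand side of (\ref{shape}) is the Laplace transform of $-c_*H'_s$,
since $-H'_s$ is the time at which $B_t-st$ is maximal; see \cite{Gro83} for
its law. So in the order of Laplace transforms, the rescaled backlog is
asymptotically at least as steep as $c_*H$.

A single cycle in a transitive graph changes the constant, although it need
not change the exponent.

\begin{theorem}[Only trees are extreme]\label{T:rigid}
For bond invasion on a transitive graph with $\pc<1$ that is not a tree, every
steady state satisfies
\[
\liminf_{p\uparrow\pc}\,(\pc-p)\,\E[N^p(\infty)]>c_*/2.
\]
On $\Z^d$ with $d\geq11$, the corresponding $\limsup$ is finite.
\end{theorem}

Finally, our assumptions allow no comparable upper bound.

\begin{theorem}[An overfull mailbox]\label{T:example}
There is a rooted tree, in which each message has its one, two or four children
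as follow-ups, with the following properties. Conditions (A1) and (A2) hold
with $\pc=1/2$, and there are $\eps_j\downarrow0$ such that every steady state
satisfies
\[
\P\big[N^{\pc-\eps_j}(\infty)\geq\exp(\eps_j^{-1/3})\big]\to1
\qquad(j\to\infty).
\]
\end{theorem}

\subsection{Discussion and overview}

Within our class of models, the order $1/\eps$ found in \cite{FS16} is thus
universal as a lower bound, but not as an upper bound. The canyon and order
book models named in \cite{FS16} lie outside this class, and we prove nothing
about them. For the first of these, Alon, Elboim and Sly \cite{AES24} have
established Brownian fluctuations near the threshold.

The closest rigorous work valid in all dimensions is that of Chayes, Chayes and
Newman \cite{CCN85}. They determined the limiting distribution of the answered
labels and the surface-to-volume ratio, and Lemma~\ref{L:bal} below is
essentially theirs. This fixes the mean length of an avalanche but does not
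give a tail bound that is uniform in $p$. Much finer results on invasion
percolation are known on regular trees \cite{AGHS08} and in the plane
\cite{Jar03,BD19}, by methods special to those graphs. We know of no earlier
power-law lower bound on the stationary backlog, or bound like (\ref{tail}),
that applies to $\Z^3$.

Avalanches in invasion percolation were introduced by Roux and Guyon
\cite{RG89}, and a non-rigorous scaling theory was developed in
\cite{Mas95,PMB96}. There the probability of length $k$ is taken to decay as
$k^{-\tau}$ at criticality. In this language, (\ref{tail}) is the mean-field
bound $\tau\geq3/2$. It is what that scaling theory predicts when combined with
the bound of \cite{DN85} on the gap exponent. It points in the opposite
direction from the mean-field bound for ordinary critical clusters, whose tails
cannot be lighter than on a tree \cite{AB87}.

Our starting point is a monotonicity. If the label of one message is raised,
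then it is answered later, when more of its potential offspring have already
arrived by other routes. This bounds the mean length of an avalanche when the
threshold $p$ is lowered and the past is kept fixed. We then use two tools from
Bernoulli percolation. One is the Cauchy--Schwarz (or Cram\'er--Rao) inequality
for the derivative of the mean cluster size, as in Durrett and Nguyen
\cite{DN85}. The other is Newman's change of parameter \cite{New86}, in the
relative entropy form also used in \cite{DM23,Hut22}. Neither loses anything on
a regular tree, which is why the bounds are exact.

We leave two questions open. On a transitive graph, does boundedness of
$(\pc-p)\E[N^p(\infty)]$ force $H^\eps$ to converge to a multiple of $H$? Can
$\sqrt z$ in (\ref{small}) be replaced by a multiple of $z$, as on a tree?

Subsection~\ref{S:typ} contains the monotonicity argument.
Theorems~\ref{T:mean}--\ref{T:shape} are proved in Subsection~\ref{S:lower},
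using two lemmas whose proofs follow in Subsection~\ref{S:lem}. The last three
subsections prove Theorem~\ref{T:rigid}, Theorem~\ref{T:example} and
Proposition~\ref{P:steady}.

\section{Proofs}

\subsection{The typical avalanche}\label{S:typ}

For finite $A\subset\Gamma$ and $v\in A$, let $K_x(A,v)$ consist of $v$ and the
messages that can be reached from $v$ by a path whose other members are
$x$-open and lie outside $A$. This set decreases when $A$ increases. For
$K=K_x(A,v)$, write
\[
T:=|K|\quad\mbox{and}\quad R:=\Big|\bigcup_{w\in K}\partial w\setminus A\Big|.
\]
Then $R\leq\Delta T$. A possible value of $K$ occurs precisely when, among the
$R$ messages just counted, its own $T-1$ members are open and the rest are
closed. Hence
\begin{equation}\label{poly}
\P[T=k,\ R=r]=c_{A,v}(k,r)\,x^{k-1}(1-x)^{r-k+1},
\end{equation}
where the numbers $c_{A,v}(k,r)$ do not depend on $x$.

Just before a $p$-break $t$, no $p$-open message is waiting. The avalanche that
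starts at $t$ therefore answers exactly the messages in $K_p(A_{t-1},v_t)$. It
has $T$ steps and $R$ arrivals. Given the past, the labels outside $A_{t-1}$
are still i.i.d.\ uniform. So by (A2), the conditional law of the length has an
exponential tail, uniformly in the past.

The stretch before the first $p$-break has length at most
$\sum_{v\in A_0}|C_p(v)|$ and does not affect time averages. The \emph{age}
$a^p(t)$ is the position of step $t$ within its $p$-avalanche, or within this
initial stretch. Thus $a^p(t)=1$ at a break. Clearly,
\begin{equation}\label{Nage}
N^p(t)\leq|A_0|+\Delta a^p(t).
\end{equation}
We will often use that the event $\{v\in A_n\}$ does not depend on $U_v$.

\begin{lemma}[Balance]\label{L:bal}
Let $0<p<\pc$ and $j\geq1$.
\begin{enumerate}
\item The length of the $p$-avalanche containing step $n$ has $j$-th moment
$o(n)$, and $\sup_n\E[a^p(\tau_n)^j]<\infty$.
\item The expected number of messages that at time $n$ are either waiting with
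label $\leq\pc$, or answered with label $>\pc$, is $o(n)$.
\item $\E|A_n|=n/\pc+o(n)$, and the expected number of $p$-breaks in $[1,n]$ is
$(1-p/\pc)n+o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any fixed power of the lengths, summed over the avalanches that start in
$[1,n]$, has expectation $O(n)$. The power $2j$ together with the
Cauchy--Schwarz inequality gives the first claim of (i). The power $j+1$ gives
the second.

The expected number of messages in $A_n$ with label in an interval of length
$\ell$ is $\ell\,\E|A_n|$, and $|A_n|\leq|A_0|+\Delta n$. By (i) and
(\ref{Nage}), $\E[N^q(n)]=o(n)$ for $q<\pc$. By (A1) and bounded convergence,
the expected number of answered messages with label $>q'$ is $o(n)$ for
$q'>\pc$. Letting $q\uparrow\pc$ and $q'\downarrow\pc$ proves (ii).

It follows that for $q\leq\pc$, the expected number of $t\leq n$ with
$x_t\leq q$ is $q\,\E|A_n|+o(n)$. For $q=\pc$ it also equals $n-o(n)$. This
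proves (iii).
\end{proof}

For a message $v$, consider the \emph{process that ignores $v$}, in which $v$
may arrive but is never answered. It does not depend on $U_v$, and it agrees
with the true process until the latter answers $v$. Suppose that $v$ arrives,
and let $u<\pc$. Let $A^v(u)$ be the set of arrived messages in the process that
ignores $v$, at the first time from the arrival of $v$ onwards when no other
$u$-open message is waiting. This time is a.s.\ finite by (A2).

\begin{lemma}[Monotonicity]\label{L:mon}
Let $f(A,v)\geq0$ be bounded and nonincreasing in $A$. Set
\[
F_n(p):=\frac1n\E\sum_{t=1}^n1_{\{x_t>p\}}f(A_{t-1},v_t),\qquad
g_n(u):=\frac1n\E\sum_{v\in A_n}f(A^v(u),v).
\]
Then $g_n$ is nonincreasing and $F_n(p)=\int_p^{\pc}g_n(u)\,\di u+o(1)$. In
particular,
\begin{equation}\label{mon}
\frac{F_n(p)}{\pc-p}\leq\frac{F_n(x)}{\pc-x}+o(1)\qquad(0<x\leq p<\pc).
\end{equation}
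\end{lemma}

\begin{proof}
The time that defines $A^v(u)$ is nondecreasing in $u$. Hence $A^v(u)$
increases with $u$, and $g_n$ is nonincreasing. If $v$ arrives and $U_v<\pc$,
then the true process answers $v$ at a step $t$ with $A_{t-1}=A^v(U_v)$. The
label $U_v$ is independent of the pair formed by $\{v\in A_n\}$ and
$A^v(\cdot)$. Therefore
\[
\frac1n\E\sum_{v\in A_n}1_{\{p<U_v<\pc\}}f(A^v(U_v),v)
=\int_p^{\pc}g_n(u)\,\di u.
\]
The sum on the left differs from the sum in $F_n(p)$ only through the messages
counted in Lemma~\ref{L:bal}~(ii). Finally, the average of a nonincreasing
function over $(p,\pc)$ is at most its average over $(x,\pc)$.
\end{proof}

Now fix $p\in(0,\pc)$. Choose a pair $(A,v)$ with probability proportional to
the expected number of $p$-breaks $t\leq n$ with $(A_{t-1},v_t)=(A,v)$. For
$0<x<\pc$, let $Q^n_x$ be the law of $(T,R)$ for the set $K_x(A,v)$, built from
fresh labels. Under $Q^n_p$, the variable $T$ has the law of $T^p_n$. Note that
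the law of $(A,v)$ depends on $p$ but not on $x$.

\begin{proposition}[Typical avalanche]\label{P:typ}
Every sequence $n\to\infty$ has a subsequence along which, for all
$x\in(0,\pc)$, the laws $Q^n_x$ converge with all their moments to probability
laws of the form
\begin{equation}\label{Q}
Q_x(k,r)=c(k,r)\,x^{k-1}(1-x)^{r-k+1}.
\end{equation}
The means satisfy
\begin{equation}\label{key}
m(x):=Q_x[T]\leq\frac{\pc}{\pc-x},\qquad Q_x[R]\leq\frac1{\pc-x}
\qquad(0<x\leq p),
\end{equation}
with equality at $x=p$. Moreover, $Z:=T-1-pR$ satisfies
\begin{equation}\label{score}
Q_p[Z]=0,\qquad Q_p[Z^2]=\frac{p(1-p)}{\pc-p},\qquad
\frac{Q_p[TZ]}{p(1-p)}=m'(p)\geq\frac{\pc}{(\pc-p)^2}.
\end{equation}
\end{proposition}

We call $(Q_x)_{0<x<\pc}$ a \emph{limit family at level $p$}.

\begin{proof}
By (\ref{poly}), $Q^n_x$ has the form (\ref{Q}), with coefficients $c_n(k,r)$
that are bounded in $n$. Choose a subsequence along which they all converge. By
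(A2), $T$ and $R$ have exponential tails, uniformly in $n$ and in
$x\leq x_0<\pc$. So no mass is lost, all moments converge, and we may
differentiate moments term by term.

We have $\partial_x\log Q_x=(T-1-xR)/(x(1-x))$. Differentiating $Q_x[1]=1$
gives $Q_x[T-1-xR]=0$. Differentiating this identity gives
$Q_x[(T-1-xR)^2]=x(1-x)Q_x[R]$. Differentiating $m$ gives the formula for
$m'(p)$.

Apply Lemma~\ref{L:mon} with $f(A,v):=\E|K_x(A,v)|$. Then $nF_n(x)$ is the
expected total length of the $x$-avalanches that start in $[1,n]$. Hence
$F_n(x)\to1$ by Lemma~\ref{L:bal}~(i). On the other hand,
$F_n(p)\to(1-p/\pc)m(x)$ by Lemma~\ref{L:bal}~(iii). So (\ref{mon}) yields the
bound on $m(x)$, with equality at $x=p$. The claims for $R$ follow from
$Q_x[R]=(m(x)-1)/x$. Comparing left derivatives at $p$ in (\ref{key}) gives the
lower bound on $m'(p)$.
\end{proof}

\subsection{The lower bounds}\label{S:lower}

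We need two lemmas that pass from avalanches to the backlog. The first concerns
$\nu_n(p):=\E[N^p(\tau_n)]$.

\begin{lemma}[Density of the backlog]\label{L:dens}
One has $\nu_n(p)=\int_0^p\rho_n(u)\,\di u$, where the functions $\rho_n\geq0$
are bounded on $[0,p]$, uniformly in $n$, for each $p<\pc$. For $0<u<\pc$,
along any sequence that defines a limit family at level $u$,
\begin{equation}\label{dens}
\rho_n(u)-\frac{\nu_n(u)}u\longrightarrow
\frac{\pc-u}{\pc}\Big(\frac{Q_u[T(T-1)]}{2u}-m'(u)\Big).
\end{equation}
\end{lemma}

\begin{lemma}[Old avalanches leave a backlog]\label{L:conc}
Let $0<q<p<\pc$, $\kappa:=(p-q)/q$ and $0<\eta<1$, and let $\ell\geq1$ be an
integer. Writing $a:=a^q(\tau_n)$, one has
\[
\limsup_{n\to\infty}
\P\big[a>\ell,\ N^p(\tau_n)-N^q(\tau_n)<(1-\eta)\kappa(a-1)\big]
\leq\frac4{\pc\eta^2\kappa\ell}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:mean}]
Fix $u\in(0,\pc)$ and a limit family at level $u$. Put $\de:=\pc-u$ and
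$y:=\de^2m'(u)/\pc$. By (\ref{score}), $y\geq1$. The Cauchy--Schwarz inequality
${\rm Var}(T)\geq Q_u[TZ]^2/Q_u[Z^2]$ shows that
\begin{equation}\label{CR}
{\rm Var}(T)\geq\gamma\,u(1-u)\,\de\,m'(u)^2
\end{equation}
holds with $\gamma=1$. We keep $\gamma\geq1$ general for later use. Since
$m(u)=\pc/\de$, we have $Q_u[T(T-1)]={\rm Var}(T)+\pc u/\de^2$. The right-hand
side of (\ref{dens}) is therefore at least
\[
\frac{\gamma\pc(1-u)y^2+\de-2\de y}{2\de^2}
\geq\frac{\gamma\pc(1-u)-\de}{2\de^2}.
\]
Here we used that the numerator on the left increases in $y\geq1$, because
$\pc(1-u)\geq\de$.

Let $n\to\infty$ along the sequence that defines the steady state, so that
$\nu_n(p)\to\nu(p):=\E[N^p(\infty)]$. For each $u$, every subsequence has a
further subsequence that defines a limit family at level $u$. Our estimate
therefore bounds $\liminf_n\rho_n(u)$ from below. The function $\nu$ is locally
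Lipschitz by Lemma~\ref{L:dens}, and Fatou's lemma gives
\begin{equation}\label{ode}
\nu'(u)\geq\frac{\nu(u)}u+\frac{\gamma\pc(1-u)-(\pc-u)}{2(\pc-u)^2}
\qquad\mbox{for a.e.\ }u.
\end{equation}
For $\gamma=1$ the last numerator is $u(1-\pc)$, so
\[
\Big(\frac{\nu(u)}u\Big)'\geq\frac{1-\pc}{2(\pc-u)^2}
=\Big(\frac{\nu_*(u)}u\Big)'.
\]
By Proposition~\ref{P:steady}, $\nu(u)\geq\P[N^u(\infty)\geq1]=u/\pc$, while
$\nu_*(u)/u\to1/\pc$ as $u\downarrow0$. Hence $(\nu(u)-\nu_*(u))/u$ is
nonnegative and nondecreasing. The same then holds for $\nu-\nu_*$.

On the $(b+1)$-regular tree, $N^p(t+1)=(N^p(t)-1)^++\xi$, where $\xi$ is an
independent binomial variable with parameters $b$ and $p$. With $\mu:=bp<1$,
the stationary mean of this chain is $\mu+\E[\xi(\xi-1)]/(2(1-\mu))$, which
equals $\nu_*(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:aval}]
It suffices to prove the bounds for $Q_p$, for any limit family at level $p$.
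Let
\[
I(x,u):=x\log\frac xu+(1-x)\log\frac{1-x}{1-u}\geq0.
\]
For $0<x\leq p$ and $0<u<\pc$, formula (\ref{Q}) gives
\[
Q_u[e^{-hT}]=Q_x\Big[e^{-hT}\Big(\frac ux\Big)^{T-1}
\Big(\frac{1-u}{1-x}\Big)^{R-T+1}\Big].
\]
We apply Jensen's inequality, the identity $Q_x[T-1]=xQ_x[R]$, and then
(\ref{key}). This yields
\begin{equation}\label{jensen}
\log Q_u[e^{-hT}]\geq-h\,m(x)-I(x,u)\,Q_x[R]\geq-\frac{h\pc+I(x,u)}{\pc-x}.
\end{equation}

In terms of $\psi:=1-\phi$, the equation for $\phi$ reads
\begin{equation}\label{series}
h=\sum_{i\geq1}\Big(1-\frac{p^i}{\pc}\Big)\frac{\psi^i}i.
\end{equation}
The right-hand side increases from $0$ to $\infty$ on $[0,1)$, so there is
exactly one solution. In (\ref{jensen}), take $u=p$ and
$x:=p\phi/(1-p+p\phi)<p$. Then
\[
I(x,p)=x\log\phi-\log(1-p+p\phi)=x\log\phi-\pc(h+\log\phi).
\]
So the right-hand side of (\ref{jensen}) equals $\log\phi$, which proves
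(\ref{aval}). On a regular tree, $T$ is the total progeny of a Galton--Watson
process with binomial$(b,p)$ offspring, and its Laplace transform is $\phi$.

Keeping two terms of (\ref{series}), we get
$(\pc-p)\psi+c_*\psi^2/2\leq\pc h$, that is,
\begin{equation}\label{psi}
\psi\leq\frac{2\pc h}{(\pc-p)+\sqrt{(\pc-p)^2+2c_*\pc h}}
\leq\sqrt{\frac{2h}{1-\pc}}.
\end{equation}
For $h=1/k$ we have $(1-e^{-1})Q_p[T\geq k]\leq\psi$, and (\ref{tail}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:shape}]
Put $q:=\pc-\eps s$ and $p:=\pc-\eps r$. The sum of $e^{-ha^q(t)}$ over a
$q$-avalanche of length $T$ is at most $(1-e^{-hT})/h$. So
Lemma~\ref{L:bal}~(iii), together with (\ref{aval}) and (\ref{psi}) at level
$q$, gives
\begin{equation}\label{age}
\limsup_{n\to\infty}\E\big[e^{-ha^q(\tau_n)}\big]
\leq\frac{2\eps s}{\eps s+\sqrt{\eps^2s^2+2c_*\pc h}}\qquad(h>0).
\end{equation}
Apply Lemma~\ref{L:conc} with $\ell:=\lceil\eps^{-3/2}\rceil$, and note that
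$\kappa\geq\eps(s-r)/\pc$. Outside the event in that lemma,
\[
\frac{\lambda\eps}{s-r}\big(N^p(\tau_n)-N^q(\tau_n)\big)
\geq h\big(a^q(\tau_n)-\ell\big)
\quad\mbox{with}\quad h:=(1-\eta)\lambda\eps^2/\pc.
\]
(This is trivial when $a^q(\tau_n)\leq\ell$.) By (\ref{age}) and
Proposition~\ref{P:steady}, the expectation in (\ref{shape}) is thus at most
\[
\frac{2s\,e^{h\ell}}{s+\sqrt{s^2+2c_*(1-\eta)\lambda}}
+\frac4{\pc\eta^2\kappa\ell}.
\]
As $\eps\downarrow0$, we have $h\ell\to0$ and $\kappa\ell\to\infty$. Letting
then $\eta\downarrow0$ proves (\ref{shape}).

For (\ref{small}), take $r=1$, $s=2$ and $\lambda=1/z$. Markov's inequality
bounds $\limsup_\eps\P[H^\eps_1\leq z]$ by $4e\sqrt{z/(2c_*)}\leq8\sqrt{z/c_*}$.
\end{proof}

\subsection{Proof of the lemmas}\label{S:lem}

\begin{proof}[Proof of Lemma~\ref{L:dens}]
Let $J^u(t)$ be the number of $u$-closed messages that have arrived during the
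current $u$-avalanche, up to and including step $t$. Before the first break, we
count all $u$-closed messages in $A_t$.

Fix $t$ and $v$. In the process that ignores $v$, let $\theta_v$ be the largest
label answered after the arrival of $v$ and by time $t$, or $0$ if there is
none. Set $\theta_v:=1$ if $v\notin A_t$, or if that process runs out of
messages before it completes $t$ steps. Then $\theta_v$ is independent of
$U_v$. Almost surely, $v$ is waiting at time $t$ if and only if $\theta_v<U_v$,
and $v$ is counted by $J^u(t)$ if and only if $\theta_v\leq u<U_v$. Hence
\[
\E[N^p(t)]=\sum_v\int_0^p\P[\theta_v\leq u]\,\di u
=\int_0^p\frac{\E[J^u(t)]}{1-u}\,\di u.
\]
So we may take $\rho_n(u):=\E[J^u(\tau_n)]/(1-u)$. For $u\leq p$ we have
$J^u(t)\leq|A_0|+\Delta a^p(t)$, and Lemma~\ref{L:bal}~(i) gives the uniform
bound.

Now consider one $u$-avalanche, given its past, and number its steps
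$a=1,\ldots,T$. Let $O_a$ and $J_a$ count the open and closed arrivals in its
first $a$ steps, and let $N_a$ be the value of $N^u$ after step $a$. Then
$O_a=a-1+N_a$. The process $Z_a:=(1-u)O_a-uJ_a$, stopped at $T$, is a martingale
with bounded increments and final value $Z=T-1-uR$. Therefore
$\E[Z_a;T\geq a]=\E[Z;T\geq a]$. Summing over $a$ gives
$\E\sum_{a\leq T}Z_a=\E[TZ]$, and so
\[
\E\sum_{a=1}^T\Big(\frac{J_a}{1-u}-\frac{N_a}u\Big)
=\frac{\E[T(T-1)]}{2u}-\frac{\E[TZ]}{u(1-u)}.
\]
Sum this over the avalanches that start in $[1,n]$, and divide by $n$. By
Lemma~\ref{L:bal}~(i), the left-hand side becomes $\rho_n(u)-\nu_n(u)/u+o(1)$.
By Lemma~\ref{L:bal}~(iii) and (\ref{score}), the right-hand side tends to that
of (\ref{dens}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:conc}]
Consider the arrivals in the first $a$ steps of a $q$-avalanche. Let $W_a$ be
the number of those with label in $(q,p]$, minus $\kappa$ times the number of
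those with label in $[0,q]$. This is a martingale, to which each arrival
contributes variance $\kappa p\leq\kappa$. By Doob's inequality,
$\E[\max_aW_a^2]\leq4\kappa\E[R]$.

All arrivals of the first kind are still waiting, and there are at least $a-1$
of the second kind. So at age $a$ we have $N^p-N^q\geq W_a+\kappa(a-1)$. Call a
step \emph{bad} if the event in the lemma occurs at that step. At a bad step,
$a-1\geq\ell$ and $W_a<-\eta\kappa(a-1)$. If the last bad step of the avalanche
has age $\bar a$, then the number of its bad steps is at most
\[
\bar a-1\leq\frac{(\bar a-1)^2}\ell\leq\frac{\max_aW_a^2}{\eta^2\kappa^2\ell}.
\]
Take expectations and sum over the avalanches that start in $[1,n]$. Their
expected total number of arrivals is $n/\pc+o(n)$ by Lemma~\ref{L:bal}.
\end{proof}

\subsection{Graphs with cycles}

In this subsection, $G$ is a transitive graph of degree $D$, with $\pc<1$, that
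is not a tree. We first recall why
\begin{equation}\label{strict}
\pc>1/(D-1).
\end{equation}
Every vertex lies on a cycle of some fixed length $g$. So among the $(D-1)^g$
non-backtracking continuations of length $g$ of a directed edge, at least one
is not self-avoiding. Hence at most $D((D-1)^g-1)^j$ self-avoiding paths of
length $1+jg$ start at a given vertex. A first moment bound now gives
(\ref{strict}).

Call a vertex \emph{reached} if it is the starting vertex or an endpoint of an
answered edge. Let $V_n$ be the number of vertices reached by time $n$. The set
$A_n$ consists of all edges that touch these vertices.

\begin{lemma}[Cycles have positive density]\label{L:cyc}
One has $w:=\limsup_n\E[V_n]/n<1$.
\end{lemma}

\begin{proof}
Exactly $n+1-V_n$ of the first $n$ answered edges close a cycle. Suppose that
$\E[V_n]/n\to1$ along some sequence. Along it, the expected number of such
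edges is then $o(n)$. Let $X_n$ be the number of waiting edges at time $n$ with
both endpoints reached. Summing degrees gives $DV_n=|A_n|+n+X_n$, so
\[
\E[X_n]/n\to D-1-1/\pc>0
\]
by (\ref{strict}). We derive a contradiction by splitting these edges into
three classes. Fix a large $k$, and then $u=\pc-\de$ with $0<2\de\leq k^{-1/2}$.
By Lemma~\ref{L:bal}~(i), we may discard the edges with an endpoint first
reached in the initial stretch or in the $u$-avalanche containing $n$.

\emph{Both endpoints are first reached in the same $u$-avalanche.} Such an edge
$e$ is $u$-closed. Let $K$ be the edge set of the avalanche. Given the past,
$K\cup\{e\}$ is also a possible avalanche. It contains a cycle, and its
probability is $u/(1-u)$ times that of $K$. Each set arises in this way from at
most $j+1$ sets $K$ with $|K|\leq j$. Since the expected number of avalanches
with a cycle is $o(n)$, avalanches of length at most $j$ contribute $o(n)$ to
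$\E[X_n]$, for each fixed $j$. By (A2), longer avalanches contribute at most $n$
times a quantity that tends to zero as $j\to\infty$. So this class has expected
size $o(n)$.

\emph{The endpoints are first reached in different $u$-avalanches, and the
later one has length at most $k$.} By Lemma~\ref{L:bal}~(iii), this class has
expected size at most $Dk\de n/\pc+o(n)$.

\emph{The endpoints are first reached in different $u$-avalanches, and the
later one has length more than $k$.} Since $e$ is still waiting, the process
agrees up to time $n$ with the one that ignores $e$. So $A^e(u)$ is contained in
the set of edges that arrived before the later avalanche started. The edges of
that avalanche other than its first are $u$-open and lie outside $A^e(u)$. They
form a connected set that touches $e$. Hence $|K_u(A^e(u),e)|\geq k$.

Given the process that ignores $e$, up to the time that defines $A^e(u)$, the
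labels outside $A^e(u)$ are i.i.d.\ uniform. So the third class has expected
size at most $ng_n(u)$, where $g_n$ is as in Lemma~\ref{L:mon} with
$f(A,v):=\P[|K_u(A,v)|\geq k]$. Put $p:=u-\de$, and pass to a subsequence that
defines a limit family at level $p$. Since $g_n$ is nonincreasing,
\[
g_n(u)\leq\frac1\de\int_p^{\pc}g_n=\frac{F_n(p)}\de+o(1)
\longrightarrow\frac2{\pc}\,Q_u[T\geq k].
\]
Apply (\ref{jensen}) with $h=1/k$ and $x=\pc-k^{-1/2}\leq p$. We have
$I(x,u)\leq C/k$, and hence $Q_u[T\geq k]\leq Ck^{-1/2}$, with constants $C$
that depend only on $\pc$.

Altogether, $D-1-1/\pc\leq Dk\de/\pc+Ck^{-1/2}$. Letting $\de\downarrow0$ and
then $k\to\infty$ gives the contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rigid}]
We improve (\ref{CR}). Explore $K_u(A,v)$ by repeatedly testing the first
untested edge outside $A$, in a fixed enumeration, that touches $v$ or an edge
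already found to be $u$-open. Call a test \emph{inner} if both endpoints of the
tested edge belong to such edges, and \emph{outer} otherwise. Write
$Z=Z'+Z''$, where $Z'$ and $Z''$ are the sums of $1_{\{U_e\leq u\}}-u$ over the
outer and inner tests, respectively.

The results of inner tests do not influence the exploration. Given the results
of all outer tests, they are therefore independent, and each open one adds $1$
to $T$. Thus $\E[TZ'']\leq u(1-u)\E[R]$. By Wald's identities, $\E[Z']=0$, and
$\E[Z'^2]$ is $1-u$ times the expected number of open outer tests. Each of
those reaches a new vertex.

Now average over $(A,v)$ as in the definition of $Q^n_u$ at level $u$, and let
$n\to\infty$ along a sequence that defines a limit family. Put $\de:=\pc-u$. By
(\ref{key}) and (\ref{score}),
\[
\liminf_n\E[TZ']\geq u(1-u)\Big(m'(u)-\frac1\de\Big)
\geq u(1-u)\frac u{\pc}\,m'(u).
\]
By Lemmas~\ref{L:bal} and~\ref{L:cyc},
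\[
\limsup_n\E[Z'^2]\leq(1-u)\,w\pc/\de.
\]
The Cauchy--Schwarz inequality for $T$ and $Z'$ now gives (\ref{CR}) with
$\gamma=(u/\pc)^3/w$. This exceeds one for $u$ close to $\pc$. Integrating
(\ref{ode}), we obtain
\[
\liminf_{p\uparrow\pc}\,(\pc-p)\,\E[N^p(\infty)]\geq\frac{c_*}{2w}>\frac{c_*}2.
\]

On $\Z^d$ with $d\geq11$, the mean cluster size satisfies
$\chi(u)\leq C/(\pc-u)$ by \cite[Cor.~1.3]{FH17}. The second moment of the
cluster size is at most $\chi(u)^3$ by \cite{AN84}. Hence
$Q_u[T^2]\leq C(\pc-u)^{-3}$. Since $J^u$ is at most $\Delta T$ throughout an
avalanche of length $T$, Lemma~\ref{L:bal}~(iii) gives
$\limsup_n\rho_n(u)\leq C(\pc-u)^{-2}$. Integrating, with the help of the
uniform bound in Lemma~\ref{L:dens}, we get $\E[N^p(\infty)]\leq C/(\pc-p)$.
\end{proof}

\subsection{An overfull mailbox}

\begin{proof}[Proof of Theorem~\ref{T:example}]
Let $L_j:=4^{4^j}$ and
\[
S(i):=\Big\lfloor\sum_{j\geq1}L_j^{-1/2}\,{\rm dist}(i,L_j\Z)\Big\rfloor
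\qquad(i\geq0).
\]
The increments of $S$ lie in $\{-1,0,1\}$, and $(S(i+r)-S(i))/r\to0$ as
$r\to\infty$, uniformly in $i$. Give each message in generation $i$ exactly
$2^{1+S(i+1)-S(i)}$ children, and let $A_0$ consist of the root. If $v$ is in
generation $i$, then the expected number of members of $C_q(v)$ that lie $r$
generations below $v$ is
\[
z_r=(2q)^r\,2^{S(i+r)-S(i)}.
\]

If $q<1/2$, then for some $r$ we have $z_r\leq1/2$ for all $i$. Observed every
$r$ generations, the cluster is then a uniformly subcritical branching process
with bounded offspring. This gives (A2). If $q>1/2$, then for some $r$ we have
$z_r\geq2$ for all $i$. By the second moment method, $\P[|C_q(v)|=\infty]$ is
then bounded below uniformly in $v$. Whenever a label $>q$ is answered, the
subtree below that message is unexplored, so with probability bounded below no
such label is ever answered again. This gives (A1).

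Fix $j\geq2$, and set $L:=L_j$, $\eps:=\eps_j:=1/(jL)$ and $q:=1/2-2\eps$.
Below, $C$ denotes absolute constants. In the sum that defines $S$, the terms
with index at most $j$ are nonnegative and $L$-periodic, and they vanish on
$L\Z$. The remaining terms together vary by at most $1$ over a distance $jL$.
Hence
\[
|S(i+kL)-S(i)|\leq2\quad(0\leq k\leq j),\qquad
S(i+L/2)-S(i)\geq\tfrac12\sqrt L-2\quad(i\in L\Z).
\]
Also, $(2q)^r\geq e^{-8}$ for $r\leq jL$.

Consider a $q$-avalanche that starts in generation $i$, so that
$\E[T]=\sum_rz_r$. Comparing $j$ consecutive blocks of $L$ generations, the
first inequality gives $\sum_{r<L}z_r\leq C\,\E[T]/j$. Choose $0\leq r_0<L$
with $i+r_0\in L\Z$. The second inequality gives
$z_{r_0}\leq C2^{-\sqrt L/2}\,\E[T]$. With
$\ell:=\lceil2^{\sqrt L/2}/j\rceil$, it follows that
\[
\E[T\wedge\ell]\leq\sum_{r<r_0}z_r+\ell z_{r_0}\leq\frac Cj\,\E[T],
\]
uniformly in $i$. An avalanche has $T\wedge\ell$ steps of age at most $\ell$, so
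$\limsup_n\P[a^q(\tau_n)\leq\ell]\leq C/j$. We apply Lemma~\ref{L:conc} with
$p=1/2-\eps$ and $\eta=1/2$, noting that $\kappa\geq2\eps$. This yields
\[
\P\big[N^{1/2-\eps}(\infty)<\eps\ell\big]\leq\frac Cj+\frac{16}{\eps\ell}.
\]
For large $j$ we have $\eps\ell\geq\exp(\eps^{-1/3})$, and the theorem follows.
\end{proof}

\subsection{Steady states}

\begin{proof}[Proof of Proposition~\ref{P:steady}]
We use only Lemmas~\ref{L:bal} and~\ref{L:dens}, whose proofs do not involve
steady states. By (\ref{Nage}) and Lemma~\ref{L:bal}~(i), $N^p(\tau_n)$ is
bounded in $L^2$ for each $p<\pc$. This gives tightness and uniform
integrability. By Lemma~\ref{L:dens}, the intensity measures have densities that
are locally bounded, uniformly in $n$. So a limit a.s.\ has no point at a given
$p$, and the counts converge jointly in law. Finally, $N^p(t)=0$ if and only if
$t+1$ is a $p$-break. The last claim therefore follows from
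Lemma~\ref{L:bal}~(iii).
\end{proof}

\end{document}
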